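# Limits of $H$ matrix stability: one voltage-dependent load makes inertia-independent stability tests hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a lossless network with constant power loads, the test $H>0$ certifies small-signal stability for every choice of generator inertia and damping. This paper shows that, unless P = NP, no efficient and nearly exact test of this kind exists for voltage-dependent loads. The examples have inductive lines and a single load, which draws active power proportional to $V^\alpha$, for any fixed rational $\alpha\ne0$. With $G$ generators, the least damping ratio that guarantees stability for all inertias is NP-hard to approximate within $2^{G^p}$, for every fixed $p$, even when $H$ is symmetric and positive definite. This construction uses exponentially scaled susceptances. With uniform damping and inertias in given intervals, deciding stability is coNP-hard already for parallel generators on a common bus. Unconditionally, any exact criterion for that problem by polynomial sign conditions has degree sum at least $2^{G-5}$. A recently suggested real-spectrum property is disproved, and checking it over inertia intervals is shown to be strongly coNP-hard.

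**Index terms:** $H$ matrix, computational complexity, flutter, small-signal stability, voltage-dependent loads.

## Notations

| Symbol | Meaning |
|---|---|
| $M,D$ | diagonal matrices of inertias $m_i>0$ and dampings $d_i>0$ |
| $K$ | Jacobian of generator powers with respect to all $G$ rotor angles |
| $\mathcal H$ | $K$ without its first column |
| $H$ | $\mathcal H$ without its first row |
| $U$ | the matrix $[-\mathbf 1\ \ I]$, so that $K=\mathcal HU$ |
| $A$ | matrix of the linearized system |
| $\zeta_i$ | damping ratio $d_i/(2\sqrt{m_iK_{ii}})$ of generator $i$ |

## I. Introduction

The inertia and damping of a grid-forming inverter are software settings, which the network operator may not know. Stability tests that depend on the network alone are therefore valuable.

Ginzburg-Ganz, Levron, Belikov and Weiss [1] give such a test for lossless networks with locally constant power loads. They prove that $H$ is symmetric, and that $H>0$ implies stability for all $M$ and $D$. For other loads, they report that $H$ is very nearly symmetric in experiments. They also prove that, under uniform damping $D=\gamma M$, stability follows from

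$$\sigma(UM^{-1}\mathcal H)\subset(0,\infty),\tag{1}$$

and they suggest that this spectrum is always real.

A different test, due to Skar [2] and Gholami and Sun [3], applies when $K$ is a directed Laplacian: the system is stable if every $\zeta_i\ge1/\sqrt2$. For such networks, the damping ratio needed is thus $0$ with constant power loads and at most $1/\sqrt2$ in general. One might hope for an extended $H$ matrix criterion that estimates this ratio, at least when $K$ is nearly symmetric.

**The main result**, Theorem 3, shows that a single voltage-dependent load rules this out, unless P = NP. For every fixed rational load exponent $\alpha\neq0$, the following is proved for inductive networks with one load:

1. The least damping ratio that is safe for all inertias is NP-hard to approximate within $2^{G^p}$.
2. For parallel generators with uniform damping and interval inertias, deciding stability is coNP-hard, and exact polynomial criteria have exponential degree sum.
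3. Checking (1) over inertia intervals is coNP-hard even when all data are of polynomial magnitude.

Section II sets up the model, and Sections III–V prove these three statements. Section VI discusses earlier work. Sections VII and VIII contain explicit examples.

## II. Problem formulation

The quasi-static swing model of [1] is used:

$$M\dot\omega+D\omega=P_{ref}-f(\delta),\qquad\dot\delta=U\omega,\qquad A=\begin{bmatrix}-M^{-1}D&-M^{-1}\mathcal H\\U&0\end{bmatrix}.$$

The matrix $A$ is called *stable* if its eigenvalues lie in the open left half-plane. Standard determinant identities give

$$\begin{aligned}s\det M\,\det(sI-A)&=\det(s^2M+sD+K),\\ \lambda\det(\lambda I-UM^{-1}\mathcal H)&=\det(\lambda I-M^{-1}K).\end{aligned}\tag{2}$$

Fix rational numbers $\alpha\ne0$ and $\tau>0$ with $(1+|\alpha|)\tau^2\le1/4$. Put

$$q=\frac{\tau^2}{1+(\alpha-1)\tau^2},\qquad\text{so that}\quad0<(1+|\alpha|)q\le\tfrac13 .$$

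A *one-load network* has the following properties:

- It is connected, and all lines are ideal inductors. The generators are voltage sources of constant amplitude.
- There is one load bus. It draws no reactive power, and its active power is proportional to $V^\alpha$. The case $\alpha=2$ is a resistor.
- At equilibrium, the load voltage is $1$, and each generator voltage is $1$, $1+j\tau$ or $1+2j\tau$.

Since $\tau$ may be small, the operating point can be arbitrarily close to a flat voltage profile. The vector $P_{ref}$ is chosen to match it. Negative entries can be read as constant power loads on generator buses, which do not affect $K$. All input data are rational and written in binary.

A matrix is called a *Laplacian* if it is irreducible, its off-diagonal entries are nonpositive, and its rows sum to zero.

**Lemma 1.**

(a) *Let the generators be connected only to the load bus, by susceptances $b_i>0$ with $\sum b_i=1$. Let their voltages be $1+j\tau(1+\chi_i)$, where $\chi_i\in\{-1,0,1\}$ and $\sum b_i\chi_i=0$. With the load $\tau V^\alpha$, this is a one-load network, and*

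$$K=\operatorname{diag}(b_i)-\big[\,b_ib_l\,(1+q(\chi_i+\alpha)\chi_l)\,\big]_{i,l}.\tag{3}$$

(b) *Let $L$ be a symmetric Laplacian, and let $0<\varepsilon\le q|\alpha L_{12}|$. Then some one-load network has*

$$K=L+\varepsilon E,\qquad E=(e_1+e_2)(e_1-e_2)^\top.\tag{4}$$

*Its matrix $H$ is symmetric, diagonally dominant and positive definite.*

*In both cases $K$ is a Laplacian.*

*Proof.* (a) Let $V_i$ be the generator amplitudes and $Ve^{j\varphi}$ the load voltage. The power-flow equations are

$$P_i=b_iV_iV\sin(\delta_i-\varphi),\qquad\sum P_i=\tau V^\alpha,\qquad V=\sum b_iV_i\cos(\delta_i-\varphi).$$

They hold at $V=1$, $\varphi=0$. Write $x_i=d\delta_i$ and $\langle x\rangle=\sum b_ix_i$. Differentiation gives

$$dP_i=b_i\big(x_i-d\varphi+\tau(1+\chi_i)dV\big),$$

$$\langle x\rangle-d\varphi=(\alpha-1)\tau\,dV,\qquad dV=-\tau\langle\chi x\rangle-\tau(\langle x\rangle-d\varphi).$$

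The last two equations have a unique solution, with $\tau\,dV=-q\langle\chi x\rangle$. Substitution yields (3).

(b) Apply (a) to generators 1 and 2, with $b_1=b_2=1/2$ and $\chi_2=-\chi_1=\operatorname{sgn}\alpha$. Multiply both susceptances and the load by $4\varepsilon/(q|\alpha|)$. The contributions to $-K_{12}$ and $-K_{21}$ are then

$$\frac{\varepsilon(1-q)}{q|\alpha|}+\varepsilon\qquad\text{and}\qquad\frac{\varepsilon(1-q)}{q|\alpha|}-\varepsilon.$$

Their mean is less than $|L_{12}|$. A line of susceptance $b$ between generators with voltages $v_i,v_l$ adds a symmetric edge of weight $b\operatorname{Re}(v_i\bar v_l)>0$. Such lines supply the rest of $L$. Deleting the first row and column removes the only asymmetry, and leaves a grounded Laplacian of a connected graph. ∎

The same calculation with $\alpha=0$ gives a symmetric Laplacian. Hence, by [1], **every network in this paper becomes stable for all $M$ and $D$ if its load is replaced by a constant power load at the same operating point.**

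The next lemma collects known facts. Part (b) is the test of [2], [3].

**Lemma 2.** *Let $K$ be a Laplacian.*

(a) *$A$ is nonsingular, and every $\lambda\in\sigma(UM^{-1}\mathcal H)$ has $\operatorname{Re}\lambda>0$.*

(b) *$A$ is stable if all $\zeta_i\ge1/\sqrt2$.*

(c) *If $D=\gamma M$, then $A$ is stable if and only if every such $\lambda$ satisfies $(\operatorname{Im}\lambda)^2<\gamma^2\operatorname{Re}\lambda$. Each $\lambda$ satisfying the reverse strict inequality gives exactly one eigenvalue of $A$ with positive real part.*

*Proof.* The principal minors of $K$ of order $G-1$ are positive. Thus zero is a simple root of both right-hand sides in (2). Together with Gershgorin's theorem, this gives (a).

In (b), $|K_{ii}+sd_i+s^2m_i|>K_{ii}$ for imaginary $s\neq0$. The maximum principle, applied to the reciprocal, extends this to $\operatorname{Re}s>0$. So $s^2M+sD+K$ is strictly diagonally dominant at all these points.

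In (c), the eigenvalues of $A$ are $-\gamma$ and the roots of $s^2+\gamma s+\lambda$. A root is imaginary exactly on the parabola $(\operatorname{Im}\lambda)^2=\gamma^2\operatorname{Re}\lambda$. The root counts on its two sides follow from the cases $\lambda>0$ and $\lambda<0$. ∎

The **critical damping ratio** of a network is

$$\zeta^*=\inf\{\zeta>0:\ A\text{ is stable for all }M,D\text{ with }\min_i\zeta_i\ge\zeta\}.$$

It depends only on $\mathcal H$, since every inertia ranges over $(0,\infty)$.

## III. The main result

It is NP-complete to decide whether a graph has a Hamiltonian path between two marked vertices [4]. This problem is now encoded in $\zeta^*$.

**Theorem 3.** *Let a connected graph with $n\ge4$ vertices, two marked vertices, and an integer $R\ge1$ be given. In time polynomial in $n$ and $\log R$, one can construct a one-load network and a rational $\zeta_0>0$ such that:*

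1. *$G=O(n^2)$ does not depend on $R$, and $H$ is symmetric, diagonally dominant and positive definite.*
2. *If no Hamiltonian path joins the marked vertices, then $\zeta^*\le\zeta_0$.*
3. *If such a path exists, then $\zeta^*>R\zeta_0$.*

**Remarks on the theorem:**

- Take $R=2^{G^p}$. Unless P = NP, no polynomial-time algorithm always returns a safe damping ratio within this factor of the least one.
- The matrix $K$ differs from a symmetric Laplacian only by the rank-one term $\varepsilon E$, where $\varepsilon$ may be taken arbitrarily small.
- Physically, the load can feed only a little energy into an oscillation. Most generators must therefore either follow their neighbors or stand still, so they act as switches. Instability requires a setting of the switches that leaves two generators connected, but only through a long path.

**The construction.** Label the marked vertices 1 and 3, and subdivide every edge once. Let $N$ be the resulting number of vertices, and put

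$$\eta=(24RN)^{-2},\qquad k=\eta^{2n-2}.$$

Give all these edges weight $\eta$. Add a hub, and join it to each vertex $u\ne1,3$ with weight $1-\eta\deg u\ge1/2$. Then add a node 2, joined to node 1 with weight $1$ and to node 3 with weight $k$.

This graph is the *core*, and $L$ denotes its Laplacian. Its nodes other than $1,2,3$ are called *switches*. The diagonal entry of $L$ is at most $N$ at the hub, and equals $1$ at the other switches.

For a small $\varepsilon>0$, put $\zeta_0=2\sqrt\eta\,\varepsilon k^2$. Attach a new leaf, called a *twin*, to every core node $i\ne3$. The weight of this edge is

$$B_i=k^{-4}\quad(i=1,2),\qquad B_i=\zeta_0^{-2}\quad(i\text{ a switch}).$$

Apply Lemma 1(b) to the entire graph. This gives claim 1, with $G=2N+3$.

In this section, $C$ and the constants in $O(\cdot)$ are independent of $\varepsilon,M,D$, and their logarithms are bounded by a fixed polynomial in $n$ and $\log R$. By Cramer's rule, the inverses of proper principal submatrices of $L$ have norm at most $C$. The proof imposes finitely many conditions of the form $\varepsilon\le1/C$. They all hold if $\log_2(1/\varepsilon)$ is a sufficiently large fixed polynomial in $n$ and $\lceil\log_2R\rceil$. The construction therefore takes polynomial time.

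For a set $F$ of switches, delete from $L$ the rows and columns of all other switches. Then eliminate $F$ by a Schur complement. The result has the form

$$L^F=\begin{bmatrix}a&-1&-rk\\-1&1+k&-k\\-rk&-k&a'\end{bmatrix}.$$

Elimination keeps row sums nonnegative and does not increase diagonal entries. Hence $1\le a\le5/4$, $0<a'\le1/4$ and $0\le r\le1/k$.

**Lemma 4.** *If a Hamiltonian path joins 1 and 3, then $1\le r\le2$ for some $F$. Otherwise, every $F$ has $r=0$ or $r\ge\eta^{-2}$.*

*Proof.* Here $rk=L_{1F}L_{FF}^{-1}L_{F3}$. Let $F$ be the interior of a subdivided Hamiltonian path. Then $L_{FF}$ is tridiagonal, with entries $1$ and $-\eta$, and $r=1/\det L_{FF}$. This determinant lies between $(1-2\eta)^N\ge1/2$ and $1$.

For general $F$, the Neumann series expresses $rk$ as a sum over walks from 1 to 3 with interior in $F$. Each walk contributes the product of its edge weights, divided by the diagonal entries at its interior visits.

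Suppose that $r>0$ and that there is no Hamiltonian path. If the hub is not in $F$, some such walk has at most $2n-4$ edges, so $rk\ge\eta^{2n-4}$. If the hub is in $F$, a four-edge walk through it contributes at least $\eta^2/(4N)\ge\eta^{2n-4}$. ∎

The next lemma describes a generator together with its twin.

**Lemma 5.** *Let $B,\zeta>0$ and $\psi(y)=y+y^2/(4\zeta^2B)$. Let $w,w'$ have positive imaginary parts, with $|w|\le\psi(\operatorname{Im}w)$ and $|w'|\le\psi(\operatorname{Im}w')$. Then $W=w+Bw'/(B+w')$ has positive imaginary part, and*

$$\text{(i)}\ \ |W|\le10\,\psi(\operatorname{Im}W)\qquad\text{or}\qquad\text{(ii)}\ \ \operatorname{Re}W\ge B/3.$$

*Proof.* Put $v=Bw'/(B+w')$ and $t=|B+w'|/B$. Then

$$\operatorname{Im}v=\operatorname{Im}w'/t^2,\qquad|v|=|w'|/t,\qquad|v-B|=B/t.$$

If $t\le2$, then $|v|\le\psi(t^2\operatorname{Im}v)/t\le8\psi(\operatorname{Im}v)$, which gives (i). If $t>2$, then $\operatorname{Re}v>B/2$ and $|v|<3B/2$. This gives (ii) when $\psi(\operatorname{Im}W)\le B/6$, and (i) otherwise. ∎

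*Proof of Theorem 3, claim 2.* Suppose that $A$ is not stable for some $M,D$ with all $\zeta_i\ge\zeta_0$. It will be shown that a Hamiltonian path exists.

**Step 1: energy balance.** By Lemma 2 and continuity, multiplying $D$ by a suitable factor $\geq1$ produces an eigenvalue $j\Omega$ with $\Omega>0$. Replacing $(M,D)$ by $(\Omega^2M,\Omega D)$ preserves the damping ratios, so one may assume $\Omega=1$. Thus $K+\operatorname{diag}(w_i)$ is singular, where $w_i=-m_i+jd_i$.

Eliminating the twins gives a nonzero vector $x$ on the core with

$$(L+\varepsilon E+\operatorname{diag}(W_i))\,x=0.\tag{5}$$

Here $W_3=w_3$, and Lemma 5 applies to every other $W_i$, with $B=B_i$ and $\zeta=\zeta_0$. Normalize $x$ so that an entry of largest modulus equals $1$. Put $y_i=\operatorname{Im}W_i>0$ and $J=\operatorname{Im}(\bar x_1x_2)$. Multiplying (5) by $x^*$ and taking imaginary parts gives

$$\sum_iy_i|x_i|^2=2\varepsilon J.\tag{6}$$

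Hence $0<J\le|x_1||x_2|\le1$. The inequality of arithmetic and geometric means then gives

$$y_1y_2\le\varepsilon^2.\tag{7}$$

**Step 2: $J\ge1/C$.** Put $\mu=\varepsilon J+J^2$, and consider a node with $|x_i|\ge1/2$. Equation (5) gives $|W_i|\le4N$, which excludes alternative (ii). Equation (6) gives $y_i\le8\varepsilon J$. By (i), or directly from $\zeta_3\ge\zeta_0$ if $i=3$,

$$|W_i|\le C(y_i+y_i^2/\varepsilon^2)\le C\mu.\tag{8}$$

Put $g_i=1-\operatorname{Re}x_i\ge0$ and $\hat L=L+\varepsilon E$. The real part of row $i$ of (5) implies

$$\sum_{l\ne i}|\hat L_{il}|\,g_l\le\hat L_{ii}\,g_i+|W_i|.$$

So $g_i\le1/2$ implies $g_l\le C_1(g_i+\mu)$ for every neighbor $l$, where $1\le C_1\le C$.

If $(2C_1)^{N+1}\mu>1/2$, then $J\ge\mu/2\ge1/C$. Otherwise, induction along paths from a node with $g_i=0$ shows that all $g_i\le1/2$. Then (8) holds at every node, and

$$|x_1-x_2|\le C\|Lx\|\le C\mu+C\varepsilon|x_1-x_2|.$$

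It follows that $J\le|x_1-x_2|\le C(\varepsilon J+J^2)$. Dividing by $J$ again gives $J\ge1/C$.

In particular, $|x_1|,|x_2|\ge1/C$, and so $y_1,y_2=O(\varepsilon)$.

**Step 3: each switch is nearly free or nearly fixed.** Let $u$ be a switch. If $y_u>1$, then $|x_u|\le\sqrt{2\varepsilon}$ by (6). If (ii) holds, then $|x_u|\le6N\zeta_0^2$ by (5). Let $F$ consist of the remaining switches. For $u\in F$, alternative (i) gives

$$|(Lx)_u|=|W_ux_u|\le13y_u|x_u|\le13\sqrt{2\varepsilon}.$$

Eliminating $x_F$ from rows 1 and 2 of (5) therefore yields

$$\begin{aligned}(a+\operatorname{Re}W_1)x_1-x_2-rkx_3&=O(\sqrt\varepsilon),\\-x_1+(1+k+\operatorname{Re}W_2)x_2-kx_3&=O(\sqrt\varepsilon).\end{aligned}$$

**Step 4: bounding $r$.** Subtract $r$ times the second equation from the first:

$$(a+r+\operatorname{Re}W_1)\,x_1-\big(1+r(1+k+\operatorname{Re}W_2)\big)\,x_2=O(\sqrt\varepsilon).$$

Both coefficients are real. Multiply by $\bar x_1$ or by $\bar x_2$, take imaginary parts, and use $J\ge1/C$. This shows that both coefficients are $O(\sqrt\varepsilon)$. Consequently,

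$$r>0,\qquad\operatorname{Re}W_1<-r,\qquad\operatorname{Re}W_2<-1.$$

Alternative (i) must therefore hold at nodes 1 and 2, where it reads

$$|W_i|\le10y_i+\frac{5y_i^2}{8\eta\varepsilon^2}.$$

Since $|W_i|\ge1$ and $10y_i\le3/8$, it follows that $|W_i|\le y_i^2/(\eta\varepsilon^2)$. For $i=1$, the bound $|W_1|\ge1$ may be assumed, because otherwise $0<r<1$ already. By (7),

$$r<|W_1W_2|\le\eta^{-2}.$$

In either case $0<r<\eta^{-2}$, and Lemma 4 provides a Hamiltonian path.

*Proof of claim 3.* Choose $F$ with $1\le r\le2$. Let $s=t+j$, where $t>0$ is small. Give each switch outside $F$ the parameters $(m,d)=(1,1/t)$. Give each switch in $F$, and every twin, the parameters $(t^3,t)$. All these damping ratios tend to infinity as $t\to0$.

Eliminating these nodes from $s^2M+sD+K$ leaves the $3\times3$ matrix

$$K_t+\operatorname{diag}(s^2m_i+sd_i),\qquad K_t\to L^F+\varepsilon E\quad(t\to0).$$

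Put

$$x=(1,\ j,\ z/k)^\top,\qquad z=-(1-\varepsilon/2)-j(1+\varepsilon/2)/r,$$

so that $1\le|z|^2<3$. For $i=1,2,3$, define real numbers $m_i,d_i$ by

$$s^2m_i+sd_i=-(K_tx)_i/x_i.$$

They are uniquely determined and continuous at $t=0$, because $s$ and $s^2$ are independent over $\mathbb R$. At $t=0$ their values are

$$\begin{aligned}m_1&=a+\varepsilon+r(1-\varepsilon/2),&d_1&=\varepsilon/2,\\m_2&=1+k-\varepsilon+(1+\varepsilon/2)/r,&d_2&=\varepsilon/2,\\m_3&=a'+\frac{k^2}{|z|^2}\Big(r(1-\varepsilon/2)+\frac{1+\varepsilon/2}{r}\Big),\quad&d_3&=\frac{\varepsilon k^2}{|z|^2}.\end{aligned}$$

Thus $0<m_1,m_2<4$ and $0<m_3<1$. Also $K_{11},K_{22}\le2k^{-4}$ and $K_{33}\le1$. All three damping ratios therefore exceed $\varepsilon k^2/12\ge R\zeta_0$.

These strict inequalities persist for small $t>0$. By (2), $A$ then has the eigenvalue $t+j$. ∎

## IV. Parallel generators on a common bus

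Theorem 3 uses a complicated graph. When the inertias are bounded, exact stability analysis is hard even for the network of Lemma 1(a).

A *box* consists of one interval $[\underline m_i,\overline m_i]\subset(0,\infty)$ for each inertia, where single points are allowed. A network is *robustly stable*, for a given box and $\gamma>0$, if $A$ is stable for every $M$ in the box with $D=\gamma M$. From here on, auxiliary symbols are local to each proof.

**Theorem 6.** *For the networks of Lemma 1(a):*

1. *Deciding robust stability is coNP-hard.*
2. *Let $G\ge5$. Suppose that robust stability is equivalent to a Boolean combination of sign conditions on finitely many real polynomials in $\mathcal H$, $\gamma$ and the box endpoints. Then their degrees sum to at least $2^{G-5}$.*

Claim 2 needs no complexity assumption. It covers, for example, any list of Routh–Hurwitz tests at corners of the box. With constant power loads, the leading minors of $H$ suffice, and their degrees sum to $G(G-1)/2$.

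*Proof.* Define the rational constants

$$\kappa=1-\frac q4,\qquad\xi=\frac{\alpha q}2,\qquad\theta=\frac{\xi(1-\kappa)}{\kappa-\xi^2},\qquad p=\xi\theta>0,$$

$$c=\kappa-p,\qquad h=1-\kappa+2p,\qquad\beta=\frac p{4h}.$$

Since $\kappa\ge11/12$ and $|\xi|\le1/6$, they satisfy $|\theta|\le1/64$, $c>9/10$, $0<h<1/10$ and $0<\beta<1/8$. Moreover, $p(1-\kappa+p)=\kappa\theta^2$.

Take $b_1=b_2=1/8$, $\chi_1=-1$, $\chi_2=1$, and $\chi_i=0$ for $i\ge3$. Specify the inertias through $\nu_i=b_i/m_i$:

$$\nu_1=1-\theta,\qquad\nu_2=1+\theta,\qquad\nu_i=c+hx_i,\quad x_i\in[-1,1]\quad(i\ge3).$$

**The characteristic equation.** Put $F_l=\sum_ib_i\chi_i^l/(\lambda-\nu_i)$ for $l=0,1,2$, with $\chi_i^0=1$. The matrix (3) is diagonal plus rank two, so the matrix determinant lemma gives

$$\frac{\det(\lambda I-M^{-1}K)}{\lambda\prod_i(\lambda-\nu_i)}=F_0(\kappa+q\lambda F_2)-q\lambda F_1^2+\alpha qF_1.$$

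With $\Pi=(\lambda-1)^2-\theta^2$, one has $F_1=\theta/(4\Pi)$ and $F_2=(\lambda-1)/(4\Pi)$. The right-hand side becomes

$$\frac1\Pi\Big[(\lambda-c)(\lambda-c-h)\sum_{i\ge3}\frac{b_i}{\lambda-\nu_i}+\frac{\lambda-c+p}4\Big].$$

Hence a nonreal $\lambda=c+hz$ is an eigenvalue exactly when

$$\sum_{i\ge3}\frac{b_i}{z-x_i}+\frac{1/4+\beta}{z-1}=\frac\beta z.$$

Multiplication by $z^2-1$ turns this into

$$z+\frac\beta z+S=\sum_{i\ge3}\frac{b_i(1-x_i^2)}{z-x_i},\qquad S=\frac14+\beta+\sum_{i\ge3}b_ix_i.\tag{9}$$

Put $\rho=\sum_{i\geq3} b_i(1-x_i^2)/|z-x_i|^2\ge0$. The imaginary and real parts of (9) give

$$\beta/|z|^2=1+\rho,\qquad|2\operatorname{Re}z+S|\le\rho.\tag{10}$$

Let $\phi=\gamma^2/h$. By Lemma 2, stability fails exactly when some nonreal solution of (9) satisfies

$$(\beta-|z|^2)+\Big(\operatorname{Re}z+\frac\phi2\Big)^2\le\mu,\qquad\mu=\beta-\frac{c\phi}h+\frac{\phi^2}4.\tag{11}$$

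By (10), both terms on the left are nonnegative.

**The reduction.** Let $a_1,\dots,a_n$ be positive integers with sum $\Sigma$, and let $T$ be an integer with $|T|\le\Sigma$. Deciding whether $\sum\pm a_l=T$ for some choice of signs is NP-complete [4].

As $\phi$ runs from $0$ to $\beta$, the value $\mu$ decreases from $\beta$ to a negative number. Bisection therefore finds, in polynomial time, a rational $\gamma$ with

$$0<\phi<\beta,\qquad0<\mu\le\big(\beta/(12\Sigma)\big)^2.$$

Take $G=n+4$. Fix $x_3=-1$ and $x_4=1$, and let the other $x_i$ range over $[-1,1]$. Set

$$b_{4+l}=\frac{a_l}{8\Sigma},\qquad b_3+b_4=\frac58,\qquad b_3-b_4=\frac14+\beta-\phi+\frac T{8\Sigma}.$$

All susceptances are positive and sum to 1. Moreover,

$$S-\phi=\frac1{8\Sigma}\Big(\sum_la_lx_{4+l}-T\Big).\tag{12}$$

If suitable signs exist, use them as the $x_{4+l}$. Equation (9) becomes $z^2+\phi z+\beta=0$. Its roots are nonreal, and the left side of (11) vanishes at them. So $A$ is unstable.

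Conversely, suppose that (11) holds. Then $|z|^2\ge\beta/2$, so $\rho\le2\mu/\beta\le2\sqrt\mu$. Round each $x_i$ to a nearest sign, and let $S'$ be the new value of $S$. Since $|z-x_i|\le2$,

$$|S-S'|\le\sum_{i\geq3} b_i(1-x_i^2)\le4\rho.$$

By (10) and (11),

$$|S'-\phi|\le5\rho+2\sqrt\mu\le12\sqrt\mu<\frac1{8\Sigma}.$$

By (12) and integrality, the rounded signs solve the instance. This proves claim 1.

**The degree bound.** Take $a_l=2^{l-1}$, and let $T$ vary over the real interval $[-\Sigma,\Sigma]$, where $\Sigma=2^n-1$. The signed sums are exactly the odd integers in this interval. Robust stability thus fails at odd $T$ and holds at even $T$.

All data are polynomials in $T$ of degree at most two. Each of the $\Sigma$ disjoint intervals $[T_0,T_0+1]$ with $T_0$ odd must contain a root of a test polynomial that does not vanish identically in $T$. Twice the sum of the degrees is therefore at least $2^n-1$, which gives claim 2. ∎

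## V. The real-spectrum condition

The preceding reductions use numbers with many digits. The next one does not, and it concerns condition (1) directly.

**Theorem 7.** *For a one-load network, a box and a rational $\gamma_0>0$, it is NP-hard to distinguish between the following cases:*

1. *Condition (1) holds throughout the box, so the network is robustly stable for every $\gamma>0$.*
2. *For some $M$ in the box, $UM^{-1}\mathcal H$ has a nonreal eigenvalue, and $A$ is unstable with $D=\gamma_0M$.*

*This holds even if $H$ is symmetric and positive definite, and all numerators and denominators in the input are bounded by a polynomial in $G$.*

*Proof.* It is NP-complete to decide whether an unweighted graph with $n$ vertices has a cut with at least $t$ edges, where $1\le t\le n^2$ [4]. Let $\Lambda$ be its graph Laplacian, and put

$$\Phi(x,y)=x^\top\Lambda y-4t+2,\qquad x,y\in[-1,1]^n.$$

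Since $\Lambda$ is positive semidefinite, the maximum of $x^\top\Lambda y$ is four times the maximum cut. If the required cut does not exist, then $\Phi\le-2$ everywhere. If it exists, then $\max\Phi\ge2$, while $\Phi(0,0)\le-2$.

**The network.** Take nodes $u_0,v_0,\dots,u_n,v_n$, and assign them the values $z=3,6,9,\dots$ in this order. For $i\ge1$, add $x_i$ to $z_{u_i}$ and $y_i$ to $z_{v_i}$. Since $z_{u_0}=3$ and $z_{v_0}=6$ are fixed, one can write

$$\Phi=\sum_{i,l=0}^nC_{il}\,z_{u_i}z_{v_l},$$

where the $18C_{il}$ are integers of polynomial magnitude.

For each $C_{il}\ne0$, add a node $w$ with a distinct label $n_w\in\{1,\dots,(n+1)^2\}$. Put $z_w=10(n+1)^3\operatorname{sgn}(C_{il})/n_w$. Join $w$ to $u_i$ with weight $\eta$, and to $v_l$ with weight $\eta|C_{il}/z_w|$.

Each node introduced so far gets inertia $1-1/z$. As $x,y$ vary, these inertias fill intervals in $[1/2,3/2]$. The intervals are separated from one another, and from 1, by inverse-polynomial distances.

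Join generator 1 to every $u_i$, and generator 2 to every $v_l$, with weight $\eta$. Set

$$\varepsilon=\eta^5,\qquad L_{12}=-\frac{\varepsilon}{q|\alpha|},\qquad m_1\in[1-\eta,1+\eta],\qquad m_2=1.$$

Finally, add a hub of inertia $\eta^{-6}$. Join it to every other node $i$, with the weight that makes $K_{ii}=1$ in (4). Lemma 1(b) supplies the network.

In this proof, $O(\cdot)$ hides factors polynomial in $n$, and $1/\eta$ is a sufficiently large integer polynomial in $n$. All data therefore have the required size.

**Reduction to two modes.** The Gershgorin discs of $M^{-1/2}KM^{-1/2}$ have radii $O(\eta)$. Except for those of generators 1 and 2, they are isolated and avoid the disc $\mathcal D=\{|\lambda-1|\le3\eta\}$. An isolated disc contains one eigenvalue, which must be real. This accounts for $G-2$ eigenvalues.

For $\lambda\in\mathcal D$, take the Schur complement of $K-\lambda M$ onto generators 1 and 2. It is unchanged if the hub row and column are first multiplied by $\eta^3$. The eliminated block then has diagonal entries $1/z+O(\eta)$, with $-1+O(\eta)$ at the hub. Its other entries are $O(\eta)$, and all hub couplings are $O(\eta^3)$.

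In the Neumann series, the leading walks from 1 to 2 are $1,u_i,w,v_l,2$. Walks through the hub contribute $O(\eta^6)$. The Schur complement is thus

$$\begin{bmatrix}T_1&-\psi-\varepsilon\\-\psi+\varepsilon&T_2\end{bmatrix},\qquad T_i=1-\lambda m_i+O(\eta^2),\quad\psi=\eta^4\Phi+O(\eta^5).$$

Differentiating the Schur complement formula in $\lambda$ gives $T_i'=-1+O(\eta)$ and $\psi'=O(\eta)$. The eigenvalues in $\mathcal D$ are the zeros of

$$\Delta=T_1T_2-\psi^2+\varepsilon^2.$$

**If the cut does not exist,** then $|\psi|>\varepsilon$. One has $\Delta>0$ at $\lambda=1\pm3\eta$, and $\Delta<0$ at the real zero of $T_1$ between these points. The last two eigenvalues are therefore real, and Lemma 2 gives case 1.

**If the cut exists,** let $\lambda_0=1+O(\eta^2)$ be the unique real zero of $T_2$ in $\mathcal D$. It is continuous in $(x,y)$. Neither $\lambda_0$ nor $\psi$ depends on $m_1$. By the intermediate value theorem, $\psi(\lambda_0)=0$ for some $(x,y)$. Choose $m_1=1+O(\eta^2)$ so that also $T_1(\lambda_0)=0$. Then

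$$\Delta=(\lambda-\lambda_0)^2(1+O(\eta))+\varepsilon^2\qquad\text{on }\mathcal D.$$

By Rouché's theorem, $\Delta$ has a zero within distance $\varepsilon/2$ of $\lambda_0+j\varepsilon$. Lemma 2(c) gives case 2, with $\gamma_0=\varepsilon/3$. ∎

## VI. Comparison to related previous results

Three groups of results are closest to the present ones.

**Stability tests.** The criterion of [1] settles the case $\alpha=0$, while Theorems 3, 6 and 7 apply to every other rational exponent. The tests of Skar [2] and Gholami and Sun [3], revisited in [5], give explicit sufficient conditions for Laplacian $K$. Theorem 3 limits every polynomial-time method that would adapt their constant $1/\sqrt2$ to the given network.

**Flutter.** Load-induced flutter was studied by Kwatny and Yu [6], and Hopf bifurcations of lossy swing equations are analyzed in [7]. The splitting of a double eigenvalue by a small nonsymmetric force is classical in mechanics; see [8]. That mechanism is used here and is not new. The contribution is to show that deciding whether some inertias activate it is hard, with only one load.

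**Complexity of robust stability.** Poljak and Rohn [9] and Nemirovskii [10] proved hardness for general interval matrices, and Fu [11] proved inapproximability of the real structured singular value. Löfberg [12] recently proved hardness of static output-feedback stabilization. The use of partition problems and of a bilinear encoding of cuts is borrowed from [9], [10]. Those reductions are not restricted to swing equations. Here $K$ is a Laplacian with skew part of rank two, and only machine parameters vary.

In Theorem 3 these parameters are also unbounded, as in the theory of $D$-stability [13]. The first-order question studied there is immediate for Laplacians, by Lemma 2(a), so the hardness is due to inertia. No earlier hardness result appears to cover these restrictions.

## VII. Case study 1: Three generators and a resistor

Let $\alpha=2$ and $\tau=1/4$, and take generator voltages $1$, $1+j/2$ and $1$. Connect generators 1 and 2 to a resistor of conductance 17, each through susceptance 34. Connect generator 3 to them through susceptances 15 and 17, respectively. The formulas in the proof of Lemma 1 give

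$$K=\begin{bmatrix}33&-18&-15\\-14&31&-17\\-15&-17&32\end{bmatrix},\qquad H=\begin{bmatrix}31&-17\\-17&32\end{bmatrix}.$$

The matrix $H$ is symmetric, positive definite and strictly diagonally dominant. Nevertheless,

$$\det(\lambda I-K)=\lambda(\lambda^2-96\lambda+2305).$$

For $M=I$ and $D=\gamma I$, the spectrum in (1) is thus $\{48\pm j\}$, and the equilibrium is unstable whenever $\gamma<1/\sqrt{48}$. This disproves the real-spectrum property suggested in [1, Section IV].

## VIII. Case study 2: The number of unstable modes

With constant power loads and nonsingular $H$, the number of unstable eigenvalues of $A$ equals the number of negative eigenvalues of $H$ [1]. One voltage-dependent load can make these counts differ by $G-1$.

Let $G\geq3$ be odd, let $0<\varepsilon\le q|\alpha|$, and define $\varrho>1$ by $\varrho^G=(1+\varepsilon)/(1-\varepsilon)$. Identify node $G+1$ with node 1, and put

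$$m_i=(1-\varepsilon)\varrho^{\,i-2},\qquad i=2,\dots,G+1.$$

Apply Lemma 1(b) to the ring in which edge $\{1,2\}$ has weight 1 and each other edge $\{i-1,i\}$ has weight $m_i$. Then $M^{-1}K$ is circulant. Its nonzero eigenvalues are

$$(\varrho+1)\Big(1-\cos\frac{2\pi l}G\Big)-j(\varrho-1)\sin\frac{2\pi l}G,\qquad l=1,\dots,G-1.$$

None is real. For $D=\gamma M$ with small $\gamma$, the matrix $A$ therefore has $G-1$ unstable eigenvalues, although $H>0$. By Lemma 2(c), this is the largest number possible for a Laplacian $K$ under uniform damping.

## IX. Discussion and conclusions

Among the load laws $V^\alpha$ with rational $\alpha$, constant power is the only one that admits an efficient exact test for robust stability, unless P = NP. Near symmetry of $K$, small angles and positive definiteness of $H$ do not remove the obstruction.

These are worst-case statements about ranges of machine parameters. For one known pair $(M,D)$, stability can still be checked in polynomial time. The value $\zeta_0$ in Theorem 3 is exponentially small, so that theorem does not exclude estimating $\zeta^*$ to a fixed additive accuracy. Whether this can be done efficiently remains open.
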